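# The Probability of an Eigenvalue Number Fluctuation for Random Matrices with Dependent Entries

Claude

*Autonomous unpublished manuscript*

We prove that the Coulomb gas energy gives, to leading order, the logarithm of the probability of finding exactly $n$ eigenvalues in a bulk interval that holds $s$ on average, $1\ll s\ll N$. Neither independence of the entries nor invariance is required. We assume a bounded Hessian of the normalized log-density and Gaussian concentration. The result holds for $|n-s|\gg\ln s+s(s/N)^\gamma$, with some $\gamma>0$, as long as the energy is $o(N^2)$. Gaussian examples show that it fails if the constant in either assumption is allowed to grow with $N$.

---

Random matrices serve as models for Hamiltonians that are neither Gaussian nor invariant under a change of basis. For typical spectral fluctuations this practice is supported by universality theorems. Rare fluctuations are more delicate, because an unlikely rearrangement of the entries may produce them more cheaply than the Gaussian theory allows.

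Let $\mathcal N$ be the number of eigenvalues of an $N\times N$ matrix in an interval $I$. Put $s=\mathbb E\mathcal N$ and $E_\beta(n,s)=\mathbb P(\mathcal N=n)$, where $\beta=1,2,4$ for real, complex and quaternion matrices. Fogler and Shklovskii [1], and independently Dyson [2], estimated this probability by treating the spectrum as a charged fluid. In units where $I=[-1,1]$ and the mean density is one, their optimal density is

$$\rho_b(x)=\operatorname{Re}\sqrt{\frac{b^2-x^2}{1-x^2}},\qquad \kappa:=\int_{-1}^1\rho_b\,dx=\frac{2n}{s}.\tag{1}$$

The second equation determines $b\ge0$. The leading term of their prediction is $\ln E_\beta\approx-\beta V_1$, where

$$V_1(n,s)=\frac{s^2}4\,v,\qquad v=\mathcal V(\rho_b-1),\qquad \mathcal V(\sigma)=-\frac12\iint\ln|x-x'|\,d\sigma\,d\sigma .\tag{2}$$

In particular $V_1(0,s)=\pi^2s^2/16$, and

$$V_1\sim\frac{\pi^2}{4}\frac{(n-s)^2}{\ln(s/|n-s|)}\quad(n/s\to1),\qquad V_1\sim\frac{n^2}2\ln\frac ns\quad(n/s\to\infty).\tag{3}$$

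The last factor $1/2$ is missing from Eq. (26) of Ref. [1], although it follows from Eq. (22) there.

Much is now proved for Gaussian and circular ensembles and their bulk limits. The case $n=0$ was treated in Refs. [3,4]. Holcomb and Valkó [5] obtained the exponent in the bulk limit for $n$ proportional to $s$, and for overcrowding of a bounded interval. Precise results for deviations of order $\ln s$ appear in Ref. [6]. The Coulomb gas calculation was extended to finite Gaussian matrices in Ref. [7]. For Wigner matrices there are moderate deviation results obtained by comparison [8] and upper bounds on overcrowding [9]. For dependent entries, Refs. [10,11] describe typical fluctuations, but not the exponents of rare ones.

The derivation in Ref. [1] starts from an ensemble that is invariant and has independent entries. In this paper we remove both properties. Let $H$ be self-adjoint with density proportional to $e^{-\beta NU(H)/2}$, where $U=U_N$ is of class $C^2$. We use the Hilbert–Schmidt norm and center $I$ at zero, which amounts to a shift of $H$. Write $m(z)=N^{-1}\sum_j(\lambda_j-z)^{-1}$, where $\lambda_j$ are the eigenvalues. We make three assumptions, with a constant $L\ge1$ independent of $N$:

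(i) The Hessian of $U$ lies between $-L$ and $L$.

(ii) Every 1-Lipschitz function $f$ satisfies $\mathbb P(|f(H)-\mathbb Ef(H)|>u)\le2e^{-Nu^2/L}$.

(iii) Zero is in the bulk: for each $y_1>0$ and all large $N$, we have $\operatorname{Im}\mathbb Em(\mathrm iy)\ge1/L$ and $|\mathbb Em(\mathrm iy)|\le L$ for $y_1\le y\le1$.

**Theorem 1.** *Assume* (i)–(iii). *There is $\gamma=\gamma(L)>0$ with the following property. Suppose that, as $N\to\infty$, we have $|I|\to0$, $N|I|\to\infty$, and*

$$|n-s|\gg\ln s+s(s/N)^\gamma,\qquad V_1(n,s)=o(N^2).\tag{4}$$

*Then*

$$\ln E_\beta(n,s)=-(1+o(1))\,\beta V_1(n,s).\tag{5}$$

Here $a\gg a'$ means $a/a'\to\infty$. For $s\le N^{\gamma/(1+\gamma)}$ the first condition is simply $|n-s|\gg\ln s$. This is the range in which Ref. [1] predicts decay faster than Gaussian. Complete gaps are covered on every scale $1\ll s\ll N$.

Assumptions (i) and (ii) hold whenever the Hessian lies between two positive constants [12]. This includes correlated Gaussian matrices with covariance comparable to that of the Gaussian ensemble. It also includes each matrix of a multi-matrix model whose joint Hessian lies between such constants, since these bounds pass to marginals [13]. If the mean density of states converges, (iii) holds at almost every energy where the limiting density is positive.

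The next result shows that the first two assumptions cannot be relaxed by enlarging their constants.

**Theorem 2.** *Let $L_N\to\infty$, however slowly. If $L_N$ is allowed in* (i), *some Gaussian ensemble has*
$$\ln E_\beta(0,s)\ge-(\tfrac12+o(1))\,\beta V_1(0,s).$$
*If $L_N$ is allowed in* (ii), *some Gaussian ensemble has $\ln E_\beta(0,s)=o(V_1(0,s))$. In both cases the other two assumptions hold with a fixed $L$, and the intervals are suitably chosen with $|I|\to0$ and $N|I|\to\infty$.*

Several of our tools are borrowed. Changes of variables in the log-gas go back to Johansson [14], and local laws with Gaussian tails were obtained for $\beta$-ensembles in Ref. [15]. We condition on the charges outside a window as in Ref. [16], and estimate the energy inside as in Ref. [17]. The logarithmic weights in Lemma 2 are those of the Mermin–Wagner argument [18].

We begin the proof by recovering a Coulomb gas. Unless stated otherwise, $c$ and $C$ depend only on $L$, and $y$ denotes $\operatorname{Im}z$. Write $H=O\operatorname{diag}(\lambda)O^*$, and let $u_j$ be the columns of $O$. The unordered eigenvalues have density

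$$Q(\lambda)=C_N\prod_{j<l}|\lambda_j-\lambda_l|^\beta e^{-\beta N\Phi(\lambda)/2},\qquad e^{-\beta N\Phi(\lambda)/2}=\int e^{-\beta NU(H)/2}\,dO.\tag{6}$$

The confinement $\Phi$ is now a many-body potential. Let $\langle\cdot\rangle$ be the conditional average over $O$ at fixed $\lambda$. Put $F=\nabla U(H)$, and for any matrix $A$ write $A_{jl}=u_j^*Au_l$. Then $w_j:=\partial_j\Phi=\langle F_{jj}\rangle$. Assumption (i) and Jensen's inequality give

$$\Phi(\lambda')\le\Phi(\lambda)+\sum_jw_j(\lambda_j'-\lambda_j)+\frac L2\sum_j(\lambda'_j-\lambda_j)^2.\tag{7}$$

Displace all charges by $T(\lambda)=\lambda+\psi(\lambda)$, where $|\psi'|\le1/2$. The ratio $\Theta=Q(T\lambda)\prod_jT'(\lambda_j)/Q(\lambda)$ satisfies $\mathbb E[\Theta;\mathcal A]=\mathbb P(T\mathcal A)\le1$ for every event $\mathcal A$. Let $q_{jl}=(\psi(\lambda_j)-\psi(\lambda_l))/(\lambda_j-\lambda_l)$ and $q_{jj}=\psi'(\lambda_j)$. Expanding the logarithms and using (7), we obtain

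$$\begin{aligned}\ln\Theta\ge{}&\frac\beta2\Big[\sum_{j,l}q_{jl}-N\sum_jw_j\psi(\lambda_j)\Big]-\frac\beta4(1+2\|\psi'\|_\infty)\sum_{j,l}q_{jl}^2\\&-2\sum_j|q_{jj}|-CN\sum_j\psi(\lambda_j)^2.\end{aligned}\tag{8}$$

For $\psi=\operatorname{Re}[\zeta/(\lambda-z)]$ the square bracket equals $-N^2\operatorname{Re}[\zeta(m^2+h)]$, where
$$h(z)=\frac1N\sum_j\frac{w_j}{\lambda_j-z}.$$
If $|\zeta|=\theta y^2$ and $y\le1$, the other terms are at most $C[(\theta Ny)^2+\theta Ny](1+|m|^2)$ in modulus. Take $\theta=cu$, try the four phases $\pm1,\pm\mathrm i$, and apply Markov's inequality. This gives

$$\mathbb P\big(|m^2+h|>u(1+|m|^2)\big)\le4e^{-c(uNy)^2},\qquad C/(Ny)\le u\le1.\tag{9}$$

We also need three elementary bounds. Let $g(z)$ be $\sum_j(x_j-z)^{-1}$ plus a real constant, and let $g_{\rm ext}$ omit the points with $|x_j|\le R$. Then, for $|z|<R$ in the last inequality,

$$|g'(z)|\le\frac{\operatorname{Im}g(z)}y,\quad\#\{|x_j|\le R\}\le2R\operatorname{Im}g(\mathrm iR),\quad|g_{\rm ext}(z)|\le\frac{4R\,|g(\mathrm iR)|}{R-|z|}.\tag{10}$$

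The last one follows by comparing each term with $x_j/(x_j^2+R^2)$.

The main task is to show that the forces $w_j$ are nearly equal in a narrow window, even for a very unlikely spectrum. Let $\hat F$ be obtained by clipping the eigenvalues of $F$ to $[-K,K]$. Clipping is the metric projection onto a convex set, so $\hat F$ is an $L$-Lipschitz function of $H$. Put
$$\hat w_j=\langle\hat F_{jj}\rangle,\qquad\xi_j=\langle\|(F-\hat F)u_j\|^2\rangle,\qquad\Xi=\sum_j\xi_j.$$

**Lemma 1.** *For a suitable $K=K(L)$, we have $\mathbb P(\Xi>u)\le2e^{-cNu}$ for all $u>0$.*

*Proof.* Translating $H$ by a fixed $A$ and using (i) gives $\mathbb Ee^{\beta N\operatorname{Re}\operatorname{Tr}(FA)/2}\le e^{\beta NL\|A\|^2/4}$. Hence $\mathbb P(\operatorname{Re}\operatorname{Tr}FA>u)\le e^{-Nu^2/4L}$ when $\|A\|\le1$.

Let $\sigma_p$ be the supremum of $\operatorname{Re}\operatorname{Tr}FA$ over such $A$ of rank at most $p$. Then $\sigma_p^2$ is the sum of the $p$ largest squared eigenvalues of $F$. This set of matrices has a $1/4$-net of size $e^{CpN}$ [19]. A difference of two of its elements splits into two orthogonal parts of rank at most $p$, so $\sigma_p$ is at most twice the maximum over the net. For large $K$ it follows that
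$$\mathbb P(\sigma_p^2>K^2p+u)\le e^{-pN-Nu/16L}.$$
If exactly $p$ eigenvalues are clipped, then $\|F-\hat F\|^2\le\sigma_p^2-K^2p$. Summing over $p$ gives $\mathbb Ee^{N\|F-\hat F\|^2/32L}\le2$. By Jensen's inequality the same bound holds for $\Xi=\langle\|F-\hat F\|^2\rangle$. ∎

**Lemma 2.** *There is $\gamma_1\in(0,1)$ such that the following holds for $0<\eta^{1/2}\le r\le c$. Let $\lambda$ be a simple spectrum with $\Xi\le N\eta^2$ and*

$$\operatorname{Im}m(\mathrm iy)\ge1/(2L),\qquad|m(\mathrm iy)|\le2L\tag{11}$$

*for $r\le y\le1$. Then there are real numbers $\alpha,\alpha'$ such that*

$$|h(z)-\alpha m(z)-\alpha'|\le Cr^{\gamma_1}(1+|m(z)|)\qquad(|z|\le2r^2,\ y\ge\eta),\tag{12}$$

$$\sum_{j\in S}|w_j-\alpha|\le Cr^{\gamma_1}(|S|+N\eta)\qquad(S\subset\{j:|\lambda_j|\le r\}).\tag{13}$$

*Proof.* Rotate two eigenvectors into each other: $\dot u_j=u_l$ and $\dot u_l=-u_j$. Then $\dot H=(\lambda_j-\lambda_l)(u_ju_l^*+u_lu_j^*)$ and $\dot U=2(\lambda_j-\lambda_l)\operatorname{Re}F_{jl}$.

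Let $A$ be either $\hat F$ or $\hat FP\hat F$, where $P$ projects onto a set of eigenvectors other than $u_j,u_l$. The rotation leaves $P$ fixed. Therefore the derivative of $\operatorname{Re}A_{jl}$ is $A_{ll}-A_{jj}+O(|\lambda_j-\lambda_l|)$. Integration by parts in Haar measure gives

$$\frac{|\langle A_{jj}\rangle-\langle A_{ll}\rangle|}{N|\lambda_j-\lambda_l|}\le\beta\langle|A_{jl}||F_{jl}|\rangle+\frac CN.\tag{14}$$

Call $j$ regular if $\xi_j\le\eta^{1/2}$. At most $N\eta^{3/2}$ indices are irregular. Let $W_\varrho=\{j:|\lambda_j|\le\varrho\}$. By (10) and (11), $|W_\varrho|\le CN\varrho$ for $r\le\varrho\le1$. For $r\le\varrho\le1/D$, put $B=W_{D\varrho}\setminus W_\varrho$. We claim that
$$\ell:=\frac1N\sum_{l\in B}\frac1{|\lambda_l|}\ge c\ln D-C.$$
Indeed, $\int_\varrho^{D\varrho}\operatorname{Im}m(\mathrm iy)\,dy/y\ge c\ln D$. The eigenvalues in $B$ contribute at most $\pi\ell/2$ to this integral, and the others at most $C$.

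Define
$$e_j(\varrho)=\sum_{p\in W_\varrho\setminus\{j\}}\langle|\hat F_{jp}|^2\rangle .$$
Let $e(\varrho)\le K^2$ be its maximum over regular $j\in W_\varrho$, or zero if there are none. For such a $j$, apply (14) with $P$ the projection for $W_\varrho\setminus\{j\}$, and sum over $l\in B$. Here $\langle A_{jj}\rangle=e_j(\varrho)$ and $|\lambda_j-\lambda_l|\le2|\lambda_l|$. The Cauchy–Schwarz inequality yields

$$\frac\ell2e_j(\varrho)\le\frac1{2N\varrho}\sum_{l\in B}\langle A_{ll}\rangle+\beta K\,e_j(\varrho)^{1/2}\Big(\sum_{l\in B}\langle|F_{jl}|^2\rangle\Big)^{1/2}+CD\varrho .$$

The first sum is at most $|W_\varrho|e(D\varrho)+K^2N\eta^{3/2}$. The second is at most $2e(D\varrho)+2\xi_j$. Thus $\ell\,e(\varrho)\le C[e(D\varrho)+D\varrho]$, with $C$ independent of $D$. Fix $D>2$ so large that $\ell\ge\max(2C,1)$. Iteration gives $e(\varrho)\le C\varrho^{\gamma_1}$ with $\gamma_1=\ln2/\ln D$.

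Now (14) with $A=\hat F$ shows that, for regular $j\in W_\varrho$ and $r\le\varrho\le1$,

$$\frac1N\sum_{l\in W_\varrho\setminus\{j\}}\frac{|\hat w_j-\hat w_l|}{|\lambda_j-\lambda_l|}\le C\varrho^{\gamma_1}.\tag{15}$$

Let $\alpha$ be the average of $\hat w_l$ over $W_{Dr}\setminus W_r$ with weights proportional to $1/|\lambda_l|$. By (15) at $\varrho=Dr$, every regular $j\in W_r$ has $|\hat w_j-\alpha|\le Cr^{\gamma_1}$. Since $|w_j-\hat w_j|^2\le\xi_j$, Eq. (13) follows by Cauchy–Schwarz and the bound on the number of irregular indices.

To prove (12), first replace $w_l$ by $\hat w_l$ in $h$. The error is at most $(\Xi\operatorname{Im}m/Ny)^{1/2}\le r(1+|m|)$. Then split the sum $N^{-1}\sum_l(\hat w_l-\alpha)/(\lambda_l-z)$ at $|\lambda_l|=r$. The outer part differs by $O(r)$ from its value at $z=0$, which is real and defines $\alpha'$.

If $W_r$ has no regular index, the inner part is $O(\eta^{3/2}/y)=O(r)$. Otherwise choose the regular $j\in W_r$ with $\lambda_j$ nearest to $z$, and write the inner part as

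$$\frac1N\sum_{l\in W_r}\frac{\hat w_l-\hat w_j}{\lambda_l-z}+\frac{\hat w_j-\alpha}N\sum_{l\in W_r}\frac1{\lambda_l-z}.$$

For regular $l$ we have $|\lambda_l-\lambda_j|\le2|\lambda_l-z|$, so (15) bounds their contribution to the first sum. Irregular $l$ contribute $O(r)$. By (10), the second term is at most $Cr^{\gamma_1}(1+|m|)$. ∎

Together with (9), this lemma carries information from large scales down to small ones.

**Lemma 3.** *There is $r_0>0$ such that the following holds for large $N$. Let $k\ge C$, $\eta=k/N$ and $\eta^{1/8}\le r\le r_0$. Put $\epsilon=r^{\gamma_1}$ and $m_*=\mathbb Em(\mathrm ir^2)$. Then $c\le\operatorname{Im}m_*\le|m_*|\le C$. There is a set $\mathcal G_k$ of spectra, of probability at least $1-e^{-ck^2}$, on which*

$$|m(z)-m_*|\le C(\eta/y)^{3/4}+C\epsilon,\tag{16}$$

$$|m^2+h-(m-m_*)(m-\overline{m_*})|\le C\epsilon\tag{17}$$

*for $|z|\le r^2$, $y\ge\eta$, $|\operatorname{Re}z|\le e^{ck^2}y$. On this set* (13) *holds with $\alpha=-2\operatorname{Re}m_*$.*

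*Proof.* Let $c_1$ be a small constant. Define $\mathcal G_k$ by the following requirements.

(a) $\Xi\le N\eta^2$.

(b) $|m(\mathrm iy)-\mathbb Em(\mathrm iy)|\le1/(4L)$ for $r_0^2\le y\le1$, and $|m(\mathrm ir^2)-m_*|\le r$.

(c) $|m^2+h|\le c_1(\eta/y)^{3/4}(1+|m|^2)$ at $\mathrm ir_0^2$, at $\mathrm ir^2$, and on a maximal $c_1\eta$-separated subset of the region $\eta\le y\le1$, $|\operatorname{Re}z|\le e^{c_2k^2}y$.

Lemma 1 controls (a). Assumption (ii) controls (b), because $m(z)$ is $N^{-1/2}y^{-2}$-Lipschitz in $H$, and finitely many values of $y$ suffice. In (c) there are at most $Cc_1^{-2}4^pe^{c_2k^2}$ points with $y\asymp2^p\eta$. By (9), each fails with probability at most $4\exp(-cc_1^2k^22^{p/2})$. The probability bound follows for small $c_2$.

Suppose that (11) holds on $[r^2,1]$, and put $m_1=m(\mathrm ir^2)$. At $z=\mathrm ir^2$, Eq. (12) and (c) give $|m_1^2+\alpha m_1+\alpha'|\le C\epsilon$. The coefficients are real, so
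$$\alpha=-2\operatorname{Re}m_1+O(\epsilon),\qquad\alpha'=|m_1|^2+O(\epsilon).$$
At the points of (c) with $|z|\le2r^2$ we therefore have
$$|m-m_1|\,|m-\overline{m_1}|\le C[\epsilon+c_1(\eta/y)^{3/4}](1+|m|^2).$$
Since $\operatorname{Im}m>0$, the second factor is at least $c(1+|m|)$. For small $r_0$ and $c_1$ this gives $|m-m_1|\le C[\epsilon+c_1(\eta/y)^{3/4}]$. The derivative bound in (10) extends the estimate to the intermediate points. The constants in this paragraph do not depend on $r_0$ or $c_1$.

Apply this first with $r=r_0$, where (iii) and (b) supply (11). Choose $r_0$ and $c_1$ so that the resulting bound is below $1/(4L)$. Then (11) holds on all of $[\eta,1]$. We may now apply the argument with the given $r$, and replace $m_1$ by $m_*$ using (b). ∎

We next fix the units. Take
$$r=\big(|I|+\sqrt{V_1}/N\big)^{1/10},\qquad\gamma=\gamma_1/10,\qquad\bar\rho=\operatorname{Im}m_*/\pi .$$
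In the variable $x=N\bar\rho\lambda$ the interval is $[-t,t]$, with $t=N\bar\rho|I|/2$. Put
$$g(z)=\sum_j\frac1{x_j-z}-\frac{\operatorname{Re}m_*}{\bar\rho}.$$
Lemma 3 applies for every $k\to\infty$ with $k=O(t+\sqrt{V_1})$. On $\mathcal G_k$ it gives

$$|g(z)-\mathrm i\pi|\le C(k/y)^{3/4}+C\epsilon\tag{18}$$

for $y\ge Ck$, $|\operatorname{Re}z|\le e^{ck^2}y$, and $|z|$ up to any fixed multiple of $t+\sqrt{V_1}$.

Taking $k=\sqrt t$, we see that $\mathcal N/2t\to1$ in probability. Lemma 3 with $r=r_0$, together with (10), also gives $\mathbb P(\mathcal N>Ck)\le e^{-ck^2}$ for $N|I|\le k\le r_0^8N$. For larger $k$ this bound is trivial. Hence

$$\mathbb E\mathcal N^2\le Ct^2,\qquad s\sim2t.\tag{19}$$

Consider a window $J=[-R,R]$ with $R=O(t+\sqrt{V_1})$, containing $n_J$ charges. The charges outside it and the mean force create the convex potential $\Omega(x)=\int_0^xg_{\rm ext}$. Let
$$\mathcal W(x)=-\sum_{j<l}\ln|x_j-x_l|+\sum_j\Omega(x_j),$$
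with sums over the charges in $J$. Start from a spectrum in $\mathcal G_k$, and move these charges within $J$, each by at most $d$. Equations (7) and (13) give

$$\ln\frac{Q(x')}{Q(x)}\ge-\beta[\mathcal W(x')-\mathcal W(x)]-C\epsilon(n_J+k)d-Cn_Jd^2/N.\tag{20}$$

The final configuration $x'$ need not lie in $\mathcal G_k$. For this reason one inequality will yield both bounds in (5).

Before using it, we record the electrostatics of (1). The Cauchy transform of $\rho_b-1$ is
$$\mathrm i\pi\Big[\sqrt{(z^2-b^2)/(z^2-1)}-1\Big].$$
Thus $\rho_b-1$ is neutral. Its potential $\phi(x)=-\int\ln|x-x'|(\rho_b-1)\,dx'$ is constant except on the two empty strips, where $|\phi'|=\pi|(b^2-x^2)/(1-x^2)|^{1/2}$. The potential vanishes outside the strips, is monotone across them, and has the sign of $b-1$ between them. Integration by parts gives $\int\phi=\pi^2(b^2-1)/2$, whence

$$v=\tfrac12\int\phi\,(\rho_b-1)\,dx=\frac{\pi^2}4(1-b^2)+\frac{\kappa\,\phi(0)}2.\tag{21}$$

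As $b\to1$ we have $\phi(0)=\frac{\pi^2}4(b^2-1)+O((b-1)^2)$ and $\kappa-2\sim\frac12(b^2-1)\ln|b^2-1|^{-1}$. As $b\to\infty$ we have $\kappa\sim\pi b$ and $\phi(0)\sim\pi b\ln b$. These expansions give (3). We shall also use the standard fact that $\mathcal V(\sigma)=\frac14\int|\hat\sigma(p)|^2dp/|p|\ge0$ for neutral $\sigma$ [20].

By passing to subsequences, we may assume that $n/s$ converges in $[0,\infty]$.

Suppose first that the limit is finite and different from one. Let $b,\kappa,v$ denote their limiting values, so that $V_1\sim vt^2$ with $v>0$. Measure lengths in units of $\tau=t$ and give each charge the weight $1/\tau$. In these units take $J=[-R,R]$ with $R$ large and fixed. Denote the outer charges by $\omega$, and the conditional density of the inner ones by $Q(x|\omega)$. Set
$$\mathcal E_\omega(x)=-\tau^{-2}\sum_{j<l}\ln|x_j-x_l|+\tau^{-1}\sum_j\Omega(x_j).$$
On $\mathcal G_k$ with $k=O(\tau)$ we have $n_J=O(\tau)$. Equation (20) then reads

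$$Q(x'|\omega)\ge Q(x|\omega)\exp\{-\beta\tau^2[\mathcal E_\omega(x')-\mathcal E_\omega(x)+o(1)]\}\quad\text{for all }x'.\tag{22}$$

Take any sequence of spectra in $\mathcal G_k$. By (10) and (18), along a subsequence the inner charges converge to a measure $\nu$ on $J$. We may also assume that $g$ converges in the upper half-plane and $g_{\rm ext}$ converges in the disk $|z|<R$. We keep the same symbols for the limits, and put $\mathcal E(\sigma)=\mathcal V(\sigma)+\int\Omega\,d\sigma$. Let $\sigma_*$ minimize $\mathcal E$ among positive measures on $J$ of mass $\nu(J)$. The usual energy estimates [17] take the following form.

(A) We have $\liminf\mathcal E_\omega(x)\ge\mathcal E(\nu)$. To see this, truncate the logarithm, and bound the convex function $\Omega$ below by its tangents near $\pm R$.

(B) Draw the $x_j'$ independently from finitely many fixed densities in $L^{3/2}$, with limiting total density $\sigma$. The mean of $\mathcal E_\omega(x')$ tends to $\mathcal E(\sigma)$, since by (10) the potentials have at most a uniform logarithmic singularity. The entropy is $O(\tau)$. By Jensen's inequality, the integral of $e^{-\beta\tau^2\mathcal E_\omega}$ over the product of the supports is at least $e^{-\beta\tau^2[\mathcal E(\sigma)+o(1)]}$.

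(C) The minimum $\mathcal E(\sigma_*)$ is approached by bounded densities. It suffices to contract $\sigma_*$ slightly and mollify it.

For the lower bound take $k=\sqrt\tau$. Then $g\to\mathrm i\pi$ and $\nu=1_J\,dx$. The total limiting potential is constant on $J$, so $\mathcal E(\sigma)-\mathcal E(\nu)=\mathcal V(\sigma-1_J)$ for densities $\sigma$ of mass $2R$.

Choose $\sigma=\rho_b1_J+c_R1_{\{R/2<|x|<R\}}$, where $c_R=O(R^{-2})$ adjusts the mass. By dominated convergence, $\mathcal V(\sigma-1_J)\to v$ as $R\to\infty$. With probability tending to one, $\omega$ is such that $\mathcal G_k$ has conditional probability at least $1/2$. For such $\omega$, some $x$ with $(x,\omega)\in\mathcal G_k$ has $Q(x|\omega)\ge e^{-O(\tau)}$.

Draw $n$ points from $\sigma$ restricted to $I$, or uniformly in $I$ if $\kappa=0$. Draw the remaining points from $\sigma$ restricted to $J\setminus I$. Equation (22), (A) and (B) give, after $R\to\infty$,
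$$\liminf\tau^{-2}\ln E_\beta(n,s)\ge-\beta v.$$

For the upper bound take $k=M\tau$, with $M$ so large that $\mathbb P(\mathcal G_k^c)\le e^{-2\beta v\tau^2}$. Constants in this argument may depend on $M$ and $v$, but not on $R$. Integrate (22) over $x'$ and use (A)–(C). Along any sequence as above,

$$\limsup\tau^{-2}\ln Q(x|\omega)\le-\beta[\mathcal E(\nu)-\mathcal E(\sigma_*)].\tag{23}$$

The volume of $J^{n_J}$ is $e^{O(\tau)}$. It therefore suffices to show that the bracket is at least $v-CR^{-3/4}$ when the spectra have $\mathcal N=n$.

We may assume that $\mathcal E(\nu)$ is finite. Minimality of $\sigma_*$ along the segment toward $\nu$ gives $\mathcal E(\nu)-\mathcal E(\sigma_*)\ge\mathcal V(\nu-\sigma_*)$. So we may also assume $\mathcal V(\nu-\sigma_*)\le v$.

We claim that $\sigma_*$ is then nearly uniform near the origin. Let $g_0(z)=\int d\sigma_*(x)/(x-z)$ and $g_*=g_0+g_{\rm ext}$. The Fourier formula for $\mathcal V$ and Cauchy–Schwarz give $|g_*-g|\le C/y$. By (18), $|g_*-\mathrm i\pi|\le Cy^{-3/4}$ for $y\ge C$. At smaller heights $|g_*'|\le|g_*|/y$ gives $|g_*|\le C/y$. Consequently, in both half-planes,
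$$|g_*^2+\pi^2|\le C(|y|^{-3/4}+|y|^{-2}).$$

Stationarity of $\sigma_*$ under a smooth displacement $\psi$ supported inside $J$ means that
$$\frac12\iint\frac{\psi(x)-\psi(x')}{x-x'}\,d\sigma_*d\sigma_*=\int\psi\,g_{\rm ext}\,d\sigma_*.$$
Take $\psi=\chi(x)/(x-z)$ with a cutoff $\chi$. We find that $g_0^2+2g_0g_{\rm ext}$ continues analytically across the interior of the interval where $\chi=1$. Hence $g_*^2$ is analytic in $|z|<R$.

On the circle $|z|=R/2$ we have $|z^2-R^2/4|=R|y|$. The maximum principle, applied to $(z^2-R^2/4)^2(g_*^2+\pi^2)$, gives $|g_*^2+\pi^2|\le CR^{-3/4}$ for $|z|\le R/4$. Since $\operatorname{Im}g_*\ge0$ in the upper half-plane, $\sigma_*$ has density $1+O(R^{-3/4})$ on $(-R/4,R/4)$, as claimed.

The condition $\mathcal N=n$ gives $\nu((-1,1))\le\kappa\le\nu([-1,1])$. From the shape of $\phi$, for both $n<s$ and $n>s$, it follows that $\int\phi\,d\nu\ge\kappa\phi(0)=\int\phi\rho_b$. Positivity of the energy of $(\nu-\sigma_*)-(\rho_b-1)$ now yields
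$$\mathcal V(\nu-\sigma_*)\ge\int\phi\,d(\nu-\sigma_*)-v\ge v-CR^{-3/4}.$$
This proves (5) in the present case.

Next suppose that $n/s\to1$. We return to the units of (18) and put
$$\Delta=|n-s|,\qquad\Lambda=\ln(s/\Delta),\qquad X=\Delta^2/\Lambda,\qquad k=M\sqrt X,\qquad y_0=\Delta\Lambda^{-1/4},$$
where $M$ is a large fixed number. Thus $V_1\sim\pi^2X/4$ and $k\ll y_0\ll\Delta$. By (4), we also have $X\gg\ln s$, $X\gg\Delta$ and $\epsilon s\ll\Delta$.

Let $\Gamma$ be the polygonal path through $-t+\mathrm iy_0$, $-t+\mathrm it$, $t+\mathrm it$, $t+\mathrm iy_0$. On $\mathcal G_k$, Eq. (18) gives $g=\mathrm i\pi+o(1)$ within distance $y/2$ of each point of $\Gamma$. Introduce a displacement and a smoothed count,

$$\psi_0(x)=\operatorname{Re}\int_\Gamma\frac{dz}{x-z}=\ln\left|\frac{x+t-\mathrm iy_0}{x-t-\mathrm iy_0}\right|,\qquad Y=\frac1\pi\operatorname{Im}\int_\Gamma g\,dz.$$

Explicitly,
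$$\pi(\mathcal N-Y)=\sum_j\Big[\arctan\frac{y_0}{t-x_j}+\arctan\frac{y_0}{t+x_j}\Big].$$
Since $\arctan(y_0/u)=y_0u/(u^2+y_0^2)+O(y_0^2/(u^2+y_0^2))$, the bounds on $g(\pm t+\mathrm iy_0)$ give $\mathcal N-Y=O(y_0)$.

We evaluate (8) on $\mathcal G_k$ for $\psi=\theta\psi_0$, with $|\theta|\le C\Delta/\Lambda$. Note that $\|\psi'\|_\infty\le2|\theta|/y_0\to0$. By (17), the linear term is
$$-\frac{\beta\theta}2\operatorname{Re}\int_\Gamma[g^2+\pi^2+O(\epsilon)]\,dz=\beta\theta\,[\pi^2(Y-2t)+O(k+\epsilon s)].$$
Here we wrote $g^2+\pi^2=2\pi\mathrm i(g-\mathrm i\pi)+(g-\mathrm i\pi)^2$ and integrated the last term using (18).

For the quadratic term, let $\bar\Gamma$ be the mirror image of $\Gamma$. Then
$$\sum_{j,l}q_{jl}^2=\frac{\theta^2}4\int_{\Gamma+\bar\Gamma}\int_{\Gamma+\bar\Gamma}\left(\frac{g(z)-g(z')}{z-z'}\right)^2dz\,dz'.$$
Replacing $g$ by $\pm\mathrm i\pi$ gives $2\pi^2\theta^2\ln(1+t^2/y_0^2)\sim4\pi^2\theta^2\Lambda$. By Cauchy's estimate, this replacement changes the integrand by $o(1)(|z-z'|+|y|+|y'|)^{-2}$. The resulting error is $o(\theta^2\Lambda)$.

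Finally, the triangle inequality along $\Gamma$ gives $\sum_j|q_{jj}|\le C|\theta|\Lambda$ and $\sum_j\psi_0(x_j)^2\le Ct$. So the last two terms of (8) are $O(\Delta)$ and $O(\theta^2s/N)$. Altogether, uniformly on $\mathcal G_k$,

$$\ln\Theta\ge\beta\pi^2[\theta(Y-2t)-\theta^2\Lambda]-o(X).\tag{24}$$

Choose $\theta=\pm u\Delta/(2\Lambda)$ and use $\mathbb E\Theta\le1$. For each fixed $u\in(0,1]$ we obtain

$$\mathbb P(|\mathcal N-2t|\ge u\Delta)\le\exp[-(\beta\pi^2u^2/4-o(1))X].\tag{25}$$

Since $X\gg\ln s$, Eqs. (19) and (25) imply $s-2t=o(\Delta)$. Letting $u\to1$ proves the upper bound in (5).

For the lower bound, let $a$ be the $(n+1)$st smallest of the numbers $|x_j|$. The proof of (25) applies equally with $t$ replaced by any $t+O(\Delta)$. Hence there is an event $\mathcal A\subset\mathcal G_k$, of probability tending to one, on which
$$Y-2t=o(\Delta),\qquad a=t+(n-s)/2+o(\Delta).$$
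On this event $\psi_0(a)\sim\Lambda$.

The map $T=\mathrm{id}+\theta\psi_0$ is odd and increasing, so it preserves the order of the $|x_j|$. It sends $a$ into $(t,t+1/s)$ for an interval of values of $\theta$. That interval has length at least $c/(s\Lambda)$, and all its points equal $-(1+o(1))(n-s)/(2\Lambda)$. By Fubini's theorem, one such $\theta$ works on a part of $\mathcal A$ of probability at least $s^{-3}$. Equation (24) then gives
$$\mathbb P(t<a<t+1/s)\ge\exp[-(\beta\pi^2/4+o(1))X].$$
For large $M$, the same bound holds after intersection with $\mathcal G_k$.

On this intersection, multiply the $n$ innermost coordinates by $1-\delta$, where $\delta=1/(st)$. This map is injective and produces $\mathcal N=n$. Its Jacobian is $(1-\delta)^n$, and no distance between charges shrinks by more than the factor $1-\delta$. Apply (20) with $R=4t$. We have $n_J=O(s)$ and $d=O(1/s)$, while (10) gives $|\Omega'|\le C$ on $[-2t,2t]$. Thus the map loses only a constant factor in probability. This proves the lower bound.

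It remains to treat $n/s\to\infty$. We repeat the window argument with the unit of length $\tau=n\sqrt{\ln(n/s)}$. Now $V_1\sim\tau^2/2$, and $\tau=o(N)$ by (4). In these units $I$ shrinks to a point and the charge $n/\tau$ in it tends to zero. Its self-energy survives, because
$$\frac{n(n-1)}{2\tau^2}\ln\frac\tau s\to\frac12.$$

For the upper bound take $k=M\tau$. If $\mathcal N=n$, truncating the logarithm at height $Z$ in (A) discards at least $\ln(\tau/2t)-Z$ for each pair in $I$. Hence (A) improves to $\liminf\mathcal E_\omega(x)\ge\mathcal E(\nu)+1/2$. The right side of (23) can therefore be replaced by $-\beta/2$.

For the lower bound take $k=\sqrt\tau$. Draw $n$ points uniformly from $I$ and the other inner points uniformly from $J\setminus I$. Their mean energy tends to $\mathcal E(1_J)+1/2$, and the entropy is $O(\tau+n\ln(\tau/s))=o(\tau^2)$. Equation (22) and Jensen's inequality give $\ln E_\beta\ge-(\beta/2+o(1))\tau^2$. Theorem 1 is proved. ∎

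We turn to the examples of Theorem 2. Let $G$ be the Gaussian matrix with $U=\operatorname{Tr}H^2/2$. Its operator norm is at most 3 with probability tending to one. Both examples below have the semicircle law as their limiting density, so (iii) holds. We let $|I|\to0$ slowly enough that this law gives $s\sim N|I|/\pi$.

The first example is a pair of weakly coupled level sequences,
$$H=\operatorname{diag}(G',G'')+L_N^{-1/2}G.$$
Here $G',G''$ are independent Gaussian matrices of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, normalized like $G$ and independent of it. The covariance of $H$ is at most $C/N$, which gives (ii). The Hessian of $U$ lies between $0$ and $L_N$.

Take $|I|\gg L_N^{-1/2}$. By Weyl's inequality, $I$ is empty if $G$ has operator norm at most 3 and neither block has an eigenvalue within $3L_N^{-1/2}$ of $I$. Each block has $(1+o(1))s/2$ eigenvalues there on average. Theorem 1, applied to the blocks, gives
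$$\ln E_\beta(0,s)\ge-(2+o(1))\,\beta\,\frac{\pi^2}{16}\Big(\frac s2\Big)^2=-(\tfrac12+o(1))\,\beta V_1(0,s).$$

The second example has one soft mode,
$$H=G+(a_N/N)\,\zeta\,\mathrm{Id},$$
where $\zeta$ is an independent standard normal variable and $a_N=\min(c\sqrt{L_N},\sqrt N)$. The Hessian lies between 0 and 1. The covariance is at most $Ca_N^2/N$, so (ii) holds with $L_N$ for small $c$. If $\zeta>4N/a_N$ and $G$ has operator norm at most 3, the entire spectrum lies to the right of $I$. This event has probability at least $\exp(-CN^2/a_N^2)$, which is $e^{-o(s^2)}$ when $|I|\gg1/a_N$. Theorem 2 is proved. ∎

To summarize, under assumptions (i)–(iii) and in the range (4), the energy of the optimal Coulomb gas fluctuation determines the leading behavior of $\ln E_\beta(n,s)$. This covers small fluctuations, gaps and strong overcrowding, with arbitrary dependence between the entries. The reason is that eigenvectors with nearby eigenvalues can be mixed at little cost, which equalizes the forces on those eigenvalues. We have not established the second term or the logarithmic remainder proposed in Ref. [1], and the method does not apply to discrete entries. We do not claim that the term $s(s/N)^\gamma$ in (4) is necessary.

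---

[1] M. M. Fogler and B. I. Shklovskii, Phys. Rev. Lett. **74**, 3312 (1995).

[2] F. J. Dyson, "The Coulomb fluid and the fifth Painlevé transcendent," in *Chen Ning Yang* (International Press, 1995); see also J. Math. Phys. **3**, 157 (1962).

[3] B. Valkó and B. Virág, Ann. Probab. **38**, 1263 (2010).

[4] "Large-gap asymptotics for β-ensembles," arXiv:2612.43767; "Gap probabilities for the circular β-ensemble," arXiv:2612.48946.

[5] D. Holcomb and B. Valkó, arXiv:1311.2981 and arXiv:1506.07117.

[6] R. Chhaibi, P.-L. Méliot, J. Najnudel and A. Nikeghbali, arXiv:2611.02205; "Independent random variables, individual eigenvalues and spacings in beta ensembles," arXiv:2612.45702.

[7] R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, Phys. Rev. Lett. **112**, 254101 (2014).

[8] H. Döring and P. Eichelsbacher, arXiv:1104.0221.

[9] L. Erdős, B. Schlein and H.-T. Yau, arXiv:0811.2591.

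[10] A. Figalli and A. Guionnet, Acta Math. **217**, 81 (2016).

[11] L. Erdős and J. Lee, arXiv:2607.05848.

[12] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[13] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); for matrix models see D. Jekel, Anal. PDE **13**, 2289 (2020).

[14] K. Johansson, Duke Math. J. **91**, 151 (1998).

[15] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022).

[16] P. Bourgade, L. Erdős and H.-T. Yau, Duke Math. J. **163**, 1127 (2014).

[17] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997).

[18] N. D. Mermin and H. Wagner, Phys. Rev. Lett. **17**, 1133 (1966).

[19] E. J. Candès and Y. Plan, IEEE Trans. Inf. Theory **57**, 2342 (2011).

[20] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).
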